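# Which force laws can wide networks learn? Tight bounds for gravity and a converse for analytic functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Agarwala, Das, Panigrahy and Zhang showed that a wide ReLU network learns the gravitational force of $k$ bodies from $k^{O(\log(k/\epsilon))}$ samples, and asked whether their bounds can be substantially improved. We characterize the distribution-free cost of learning every continuous central force. The result covers all rotation-invariant kernels, and fully connected networks of any depth and width trained by noisy gradient descent from a Gaussian initialization. The exponent of $k$ is governed by the degree needed to approximate the pair force by a polynomial. Consequently, the cost is $k^{O(\log k)}$ if and only if the force is analytic, and it is polynomial if and only if the force is a polynomial. For Newton's law with distance ratio $R$, the cost is $k^{\Theta(R\log(k/\epsilon))}$. For densely packed identical bodies it is $\exp(\Theta(k^{1/3}\log k))$ at constant accuracy. Superpolynomial lower bounds persist for uniform initialization and, under a cryptographic assumption, for noiseless SGD.

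## 1 Introduction

Which laws of physics can a generic neural network learn from examples? Agarwala et al. (2020) proposed analyticity as an answer. They bounded the sample complexity of a wide network in terms of the power series of its target. Their main example was Newton's law for $k$ bodies, for which they obtained a quasi-polynomial bound valid under every admissible input distribution.

An upper bound cannot tell us whether this is the right explanation. Newton's law is a sum of $k$ copies of one low-dimensional function, so a polynomial bound seems plausible. It might come from a better analysis, a better kernel, or a network that learns its features. Analyticity might also be only a convenience of the proof.

We show that none of these improvements is available in the distribution-free setting. The quasi-polynomial rate for gravity is optimal, and the force laws that can be learned at this rate are exactly the analytic ones.

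### 1.1 Our contributions

We consider the force exerted on a test body by $k$ sources at distances between $1$ and $R$. The *cost* of a kernel method is its sample size. The cost of noisy gradient descent is its number of steps times its squared gradient precision. Network size is not charged.

**Theorem 1 (informal).** *For any continuous central force, the cost of learning is $k^{\Theta(D)}$, where $D$ is the degree needed to approximate the pair force to accuracy $\epsilon/k^{\Theta(1)}$. The upper bound is attained by the ReLU tangent kernel. The lower bound holds for $D$ up to a power of $k$, after enlarging $R$ by a constant factor.*

This gives the following classification at fixed accuracy (Corollaries 1 and 2).

| Cost, for every fixed $R$ | Holds if and only if the force profile is |
|---|---|
| $k^{O(1)}$ | a polynomial |
| $k^{o(\log k)}$ | entire |
| $k^{O(\log k)}$ | analytic |

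The gravity theorem of Agarwala et al. can be read in two ways. Its statement treats the ratio $R$ of the largest to the smallest distance, over all pairs of bodies, as a constant. Packing forces $k+1\le(2R+1)^3$, so that ratio must grow with $k$. Their experiments keep the sources away from the test body only, which does allow constant $R$. We settle both versions.

**Theorem 2 (informal).** *If only distances to the test body are constrained, Newton's law has cost $k^{\Theta(R\log(k/\epsilon))}$. If all distances are constrained and $R$ has its smallest possible order $k^{1/3}$, the cost is $\exp(\Theta(k^{1/3}\log k))$, even for identical masses and constant accuracy.*

The earlier proof has an exponent of order $R^2\log(k/\epsilon)$, so the upper bound also improves. The Gaussian kernel attains the optimal order of the exponent too. In contrast, a kernel that is told which coordinates belong to which body needs only $O((k/\epsilon)^4)$ samples.

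Finally, we extend the exclusion of polynomial cost to log-concave initializations, including the uniform one (Theorem 3), and conditionally to noiseless SGD (Theorem 4).

## 2 Preliminaries

### 2.1 Background

Very wide networks behave like kernel methods (Jacot et al., 2018). Under suitable high-dimensional distributions, rotation-invariant kernels with polynomially many samples fit only low-degree polynomials (Ghorbani et al., 2021; Donhauser et al., 2021). Those results do not constrain feature learning, which can beat kernels even in the distribution-free setting (Barzilai, 2026). The sequel of Agarwala et al. (2021) retains the bound $k^{O(\log(k/\epsilon))}$ for gravity. Its lower bounds concern classes of polynomials and decision trees.

Statistical query lower bounds are known for classes of networks (Goel et al., 2020). Approximation degree also governs the statistical query complexity of agnostic learning under Gaussian inputs (Diakonikolas et al., 2021). Our target is a single known function with noiseless labels, so hardness must come from a symmetry of the learner.

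That idea goes back to Ng (2004). Shamir (2018) proved fixed-target hardness for learners invariant under all invertible linear maps. Li et al. (2021) used rotations to obtain polynomial sample gaps. Closest to our work, Abbe and Boix-Adserà (2022) bound equivariant noisy gradient descent in terms of the orbit of the target. Our Lemma 1 is a version of their argument, which builds on Abbe and Sandon (2018), together with the standard dimension bound for kernels (see Kamath et al., 2020).

The new task is to produce a large orthogonal orbit from an arbitrary prescribed force law. Our main tool is Lemma 3, a quantitative form of the interpolation theorem for non-polynomial activations (Pinkus, 1999, Theorem 5.1). Its proof uses the ridge polynomials of Logan and Shepp (1975) and an inequality in the manner of Ingham (1936).

### 2.2 Notation

Body $j$ has mass $m_j$ and position $\mathbf r_j\in\mathbb R^3$, and body $0$ is the test body. The input $\mathbf x\in\mathbb R^{4k+4}$ lists all masses and positions. A *profile* is a continuous function $f:[1,\infty)\to\mathbb R$. The label is the first component of the force,

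$$F(\mathbf x)=m_0\sum_{j=1}^k m_j\,(\mathbf r_j-\mathbf r_0)_1\,f(\|\mathbf r_j-\mathbf r_0\|^2).$$

Newton's law is $f(u)=u^{-3/2}$.

Let $\mathcal X_{k,R}$ be the set of inputs with all $m_j\in[0,1]$, $\|\mathbf r_0\|\le R$, and $1\le\|\mathbf r_j-\mathbf r_0\|\le R$ for $j\ge1$. In the subset $\mathcal X^{\rm sep}_{k,R}$, all masses equal $1$ and all pairwise distances lie in $[1,R]$. Put

$$\|f\|_R=\max_{[1,R^2]}|f|,\qquad E_n(f,R)=\min_{\deg P\le n}\|f-P\|_R .$$

The letters $c$ and $C$, when used as constants, and the threshold $k_0$ are positive and absolute.

**Definition 1.** We consider two kinds of method.

A *kernel method* uses a positive semidefinite kernel with $K(\mathbf U\mathbf x,\mathbf U\mathbf x')=K(\mathbf x,\mathbf x')$ for every orthogonal map $\mathbf U$ of the input space. Given $n\ge1$ i.i.d. labeled samples, it outputs any linear combination of the functions $K(\mathbf x_i,\cdot)$. Its cost is $n$.

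A *gradient method* uses a network $H(\mathbf W\mathbf x,\psi)$ with parameters $\theta=(\mathbf W,\psi)$, where $H$ is arbitrary. The entries of $\mathbf W$ start as i.i.d. centered Gaussians, independent of the initial $\psi$. Let $G(\theta;\mathbf x,y)$ be the backpropagated gradient of any loss, scaled down if necessary to Euclidean norm $B$. The method takes $T$ steps

$$\theta_{t+1}=\theta_t-\eta_t\big(\mathbb E_{\mathbf x}G(\theta_t;\mathbf x,F(\mathbf x))+\xi_t\big),\qquad \xi_t\sim N(0,\sigma^2I),$$

with independent noise and any step sizes. Its cost is $Q=1+TB^2/\sigma^2$.

A method has error $\epsilon$ if $\mathbb E(\hat F(\mathbf x)-F(\mathbf x))^2\le\epsilon^2$, the expectation being over training and a test input. We write $\mathrm{cost}(k,R,\epsilon)$ for the infimal cost of a method with error $\epsilon$ under every distribution on $\mathcal X_{k,R}$. We define $\mathrm{cost}^{\rm sep}$ in the same way. The method may be tailored to $f,k,R$ and $\epsilon$. Appendix C treats absolute error.

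## 3 Theory

**Theorem 1.** *Let $f$ be any profile, and let $R\ge2$, $k\ge k_0$ and $\epsilon>0$.*

*(a) If $E_D(f,R)\le\epsilon/(2kR)$, then*
$$\mathrm{cost}(k,R,\epsilon)\le k^{C(D+1)}\big(1+R^3\|f\|_R/\epsilon\big)^4 .$$

*(b) If $1\le\ell\le k^{1/10}$ is an integer and $E_{6\ell}(f,R)\ge\epsilon k^{-1/4}$, then*
$$\mathrm{cost}(k,5R,\epsilon)\ge k^{\ell/10}/8 .$$
*A single input distribution witnesses (b) for all methods.*

### 3.1 Kernel learning bounds

The upper bound follows the strategy of Agarwala et al. (2020).

*Proof of Theorem 1(a).* Let $\rho=4R\sqrt k$, so that $\|\mathbf x\|\le\rho$. Map $\mathbf x$ to the unit vector $\mathbf u=(\mathbf x/\rho,\sqrt{1-\|\mathbf x\|^2/\rho^2})$. Use their ReLU tangent kernel with a bias, $K=\kappa(\mathbf u\cdot\mathbf u')$, where

$$\kappa(t)=\sum_i\kappa_it^i=\frac{y}{2\pi}\Big(\frac\pi2+\arcsin y\Big),\qquad y=\frac{1+t}2 .$$

This kernel is rotation invariant in $\mathbf x$ and bounded by $1$. Its coefficients in $y$ are nonnegative, and that of $y^{2i+2}$ is at least $c(i+1)^{-3/2}$. Hence $\kappa_i\ge c^{i+1}$. A monomial of degree $i$ in $\mathbf u$ has kernel norm at most $\kappa_i^{-1/2}$.

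Let $P$ be the best approximation to $f$ of degree at most $D$, and let $F_P$ be the force with profile $P$. We use only the facts

$$\|P\|_R\le2\|f\|_R,\qquad |F-F_P|\le\epsilon/2\ \text{ on all admissible inputs}.\tag{1}$$

The polynomial $v\mapsto P(R^2v)$ is bounded by $2\|f\|_R$ on $[1/4,1]$. Its Chebyshev expansion shows that its coefficients have absolute sum at most $C^{D+1}\|f\|_R$.

As polynomials in $\mathbf u$, the quantities $\|\mathbf r_j-\mathbf r_0\|^2/R^2$ and $m_0m_j(\mathbf r_j-\mathbf r_0)_1$ have absolute coefficient sums $192k$ and $2\rho^3$. Thus $F_P$ has degree at most $2D+3$ and kernel norm at most $\Lambda=k^{C(D+1)}R^3\|f\|_R$.

Run least squares over the kernel ball of radius $\Lambda$. A minimizer exists in the span of the $K(\mathbf x_i,\cdot)$. The ball has Rademacher complexity at most $\Lambda/\sqrt n$, so contraction (Bartlett and Mendelson, 2002) gives

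$$\mathbb E(\hat F-F)^2\le\epsilon^2/4+C\Lambda(\Lambda+\epsilon)/\sqrt n .\tag{2}$$

Therefore $n=C(1+\Lambda/\epsilon)^4$ samples suffice. ∎

The Gaussian kernel on the sphere has $\kappa_i=1/(e\,i!)$. This multiplies $\Lambda$ by at most $\sqrt{e(2D+3)!}$, so (a) also holds for that kernel whenever $D\le k$.

### 3.2 Lower bounds for kernels and networks

We will arrange the sources so that the force is exactly a parity, and so that rotations of the input space carry it to many other parities.

**Definition 2.** A finitely supported distribution $\mathcal D$ is *$(\gamma,N)$-hard* if $|F|=\gamma$ on its support, and there are $N$ orthogonal maps $\mathbf U_S$ preserving $\mathcal D$ such that the functions $\chi_S=\gamma^{-1}F\circ\mathbf U_S$ are orthonormal in $L^2(\mathcal D)$.

**Lemma 1.** *Under a $(\gamma,N)$-hard distribution, every method with error $\gamma/2$ has cost at least $N/8$.*

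*Proof.* For a kernel method, let $V\subset L^2(\mathcal D)$ be the span of the $K(\mathbf x_i,\cdot)$. Applying $\mathbf U_S$ to the training and test inputs shows that $\mathbb E\,\mathrm{dist}(F,V)^2=\mathbb E\,\mathrm{dist}(\gamma\chi_S,V)^2$ for every $S$. The squared norms of the projections of the $\chi_S$ onto $V$ sum to at most $n$. The mean squared error is therefore at least $\gamma^2(1-n/N)$, which gives $n\ge3N/4$.

For a gradient method, write $\theta\mathbf U=(\mathbf W\mathbf U,\psi)$. The chain rule gives $G(\theta;\mathbf U\mathbf x,y)\mathbf U=G(\theta\mathbf U;\mathbf x,y)$. The inputs, the noise and the initialization all have laws invariant under $\mathbf U_S$. Hence $\theta_t\mathbf U_S$ is distributed as a run on the labels $\gamma\chi_S$, and that run has the same error as the original one.

Compare these runs with a null run, whose labels are $\pm\gamma$ uniformly and independently of $\mathbf x$. At a given $\theta$, the two expected gradients differ by $\mathbb E_{\mathbf x}[\chi_S\Delta]$, where

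$$\Delta=\tfrac12\big(G(\theta;\mathbf x,\gamma)-G(\theta;\mathbf x,-\gamma)\big).$$

Bessel's inequality gives $\sum_S\|\mathbb E_{\mathbf x}[\chi_S\Delta]\|^2\le B^2$. By the chain rule for relative entropy, $\mathrm{KL}(\text{null run}\,\|\,\text{run }S)$ is at most $TB^2/(2\sigma^2N)$ on average over $S$. Pinsker's inequality bounds the average total variation distance by $\frac12\sqrt{(Q-1)/N}$.

Let $\bar H$ be the final output divided by $\gamma$ and clipped to $[-1,1]$. In the null run, the average of $\langle\bar H,\chi_S\rangle$ over $S$ is at most $N^{-1/2}$. Thus

$$\frac1N\sum_S\mathbb E_{\text{run }S}\langle\bar H,\chi_S\rangle\le\frac{1+\sqrt{Q-1}}{\sqrt N}\le\sqrt{2Q/N}.\tag{3}$$

Since $|H-\gamma\chi_S|\ge\gamma(1-\bar H\chi_S)$, the mean absolute error is at least $\gamma(1-\sqrt{2Q/N})$. Error $\gamma/2$ therefore requires $Q\ge N/8$. ∎

Next we construct the rotations. Fix a prime $b\ge\ell$ and an integer $q\ge2$. Let $\mathcal C$ be the list of the $b^q$ Reed–Solomon words $(P(1),\dots,P(\ell))\in\mathbb F_b^\ell$, where $\deg P<q$. Any set of at most $q$ entries of a random word is uniform. For $z\in\{0,1\}^{[\ell]\times\mathbb F_b}$ and $c\in\mathbb F_b^\ell$, put

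$$s_c(z)=\sum_{i=1}^\ell z_{i,c_i}\in\{0,\dots,\ell\}.$$

A *block configuration* $X(z)$ has one block of sources for each $c\in\mathcal C$. The $j$th source of block $c$ has second coordinate $\alpha_j+\beta_js_c(z)$, with the same numbers $\alpha_j,\beta_j$ in every block. All other input coordinates are independent of $z$, though they may differ between blocks. We call the block of the zero polynomial *active*.

**Lemma 2.** *If $F(X(z))=\gamma(-1)^{s_0(z)}$ for all $z$, then the law of $X(z)$ for uniform $z$ is $(\gamma,b^\ell)$-hard.*

*Proof.* For $S\in\mathbb F_b^\ell$, define $(\pi_Sz)_{i,a}=z_{i,a+S_i}$. Then $s_c(\pi_Sz)=s_{c+S}(z)$, so

$$X(\pi_Sz)\cdot X(\pi_Sz')=\text{const}+\sum_{c\in\mathcal C}\sum_j\big(\alpha_j+\beta_js_{c+S}(z)\big)\big(\alpha_j+\beta_js_{c+S}(z')\big).$$

After expansion, each term depends on at most two entries of $c+S$. Its sum over $c$ is therefore independent of $S$.

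Families of vectors with equal Gram matrices differ by an orthogonal map, so $X(\pi_Sz)=\mathbf U_SX(z)$ for some orthogonal $\mathbf U_S$. This map preserves the law of $X(z)$. The functions $\chi_S(X(z))=(-1)^{s_S(z)}$ are distinct parities, and hence are orthonormal. ∎

It remains to make the active block exert an alternating force. This must be done with few bodies, and with an amplitude close to the polynomial approximation error. The following lemma, proved in Appendix A, achieves both.

**Lemma 3 (interpolation).** *Let $g$ be continuous on $[-5,5]$ and let $\ell\ge1$. Let $E$ be the error of best uniform approximation of $g$ on $[-1,1]$ by polynomials of degree at most $12\ell$. Suppose $|y_s|\le E/(36\ell^2)$ for $s=0,\dots,\ell$. Then there are $w_j,a_j,h_j$ with $\sum_j|w_j|\le1$ and $a_j^2+h_j^2\le9$ such that*

$$\sum_{j=1}^{\ell+2}w_j\,g(a_j+h_js/\ell)=y_s\qquad(s=0,\dots,\ell).$$

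*Proof of Theorem 1(b).* Let $\omega=\sqrt{R^2-1}$ and $g(t)=f(1+\omega^2t^2)$. An even function has an even best approximation, so $E=E_{6\ell}(f,R)$. Set $M=\lceil72\ell^2k^{1/4}\rceil$, and apply Lemma 3 with $y_s=2\epsilon(-1)^s/M$.

Take $q=2$ and a prime $b\in[k^{1/10},2k^{1/10}]$. Put a test body of unit mass at the origin. For each $j$, the active block contains $M$ sources of mass $|w_j|$ at

$$\big(\operatorname{sgn}w_j,\ \omega(a_j+h_js_0(z)/\ell),\ 0\big),$$

where $\operatorname{sgn}0=1$. Every other block $c$ contains $M$ unit masses at

$$\big(0,\ \omega(a_j+h_js_c(z)/\ell),\ 1\big).$$

This uses $(\ell+2)Mb^2=O(k^{3/4})$ sources. Put the remaining sources at $(0,0,1)$.

All distances to the test body lie in $[1,5R]$. Only the active block has nonzero first coordinates, so $F(X(z))=2\epsilon(-1)^{s_0(z)}$. Lemmas 1 and 2 give cost at least $b^\ell/8\ge k^{\ell/10}/8$. ∎

### 3.3 Learning analytic functions

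#### 3.3.1 Univariate profiles

We use Bernstein's theorem (see DeVore and Lorentz, 1993). Let $E_n$ be the errors of best polynomial approximation of a continuous function on a compact interval. Then $\limsup E_n^{1/n}<1$ exactly when the function extends holomorphically to a neighborhood of the interval. Also, $E_n^{1/n}\to0$ exactly when it extends to an entire function.

**Corollary 1.** *Fix a profile $f$ and $\epsilon>0$, and let $k\to\infty$.*

1. *The cost is $k^{O(1)}$ for every fixed $R$ if and only if $f$ is a polynomial.*
2. *The cost is $k^{o(\log k)}$ for every fixed $R$ if and only if $f$ extends to an entire function.*
3. *The cost is $k^{O(\log k)}$ for every fixed $R$ if and only if $f$ extends analytically to a neighborhood of $[1,\infty)$.*

*Proof.* Let $D_R(\delta)$ be the least $D$ with $E_D(f,R)\le\delta$. For large $k$, Theorem 1 gives

$$\log_k\mathrm{cost}(k,R,\epsilon)\le C\,D_R\big(\epsilon/(2kR)\big)+C,$$

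$$\log_k\mathrm{cost}(k,5R,\epsilon)\ge\tfrac1{60}\min\{D_R(\epsilon k^{-1/4}),\,k^{1/10}\}-1 .$$

Since $D_R$ is monotone, the three cost conditions are equivalent, respectively, to $D_R(\delta)$ being $O(1)$, $o(\log(1/\delta))$ or $O(\log(1/\delta))$ for every $R$. The first says that $f$ is a polynomial on each interval $[1,R^2]$. Bernstein's theorem identifies the other two. The extensions for different $R$ agree by the identity theorem. ∎

A single kink is far more expensive. The profile $|u-5/2|$ has $E_n(f,2)\ge c/n$, so its cost at $R=10$ exceeds $\exp(k^{1/10})$ for large $k$.

#### 3.3.2 Multivariate functions

The classification does not depend on central symmetry.

**Corollary 2.** *Fix a continuous $\phi:\mathbb R^d\to\mathbb R$. Consider the target $\sum_{j=1}^kw_j\phi(\mathbf r_j)$, with inputs $w_j\in[-1,1]$ and $\mathbf r_j\in[-R,R]^d$. The three equivalences of Corollary 1 hold with $\phi$ polynomial, entire and real analytic, respectively.*

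*Proof.* Let $E_n$ be the error of best approximation of $\phi$ on the cube in total degree $n$. The proof of Theorem 1(a) applies with $E_n$, with constants that depend on $d$.

Let $E'_n\le E_n$ be the largest degree-$n$ approximation error of $\phi$ on an axis-parallel chord of the cube. The proof of Theorem 1(b) applies with $E'_{12\ell}$. Take $g$ to be the restriction of $\phi$ to the line of the worst chord, and move all bodies along that line. Give weights $w_j$ to the active block and weight zero to all other bodies.

It remains to compare the two errors. Chebyshev interpolation $I_i$ of degree $n$ in variable $i$ has norm at most $L_n=1+\log(n+1)$. Hence $\|\phi-I_i\phi\|_\infty\le2L_nE'_n$. Telescoping gives

$$E_{dn}\le\|\phi-I_1\cdots I_d\phi\|_\infty\le2dL_n^dE'_n .$$

So the two sequences vanish eventually, decay superexponentially, or decay exponentially together. Bernstein's theorem also holds on cubes (Siciak, 1962), and the proof of Corollary 1 applies. ∎

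### 3.4 Learning the gravitational force law

**Theorem 2.** *Let $f(u)=u^{-3/2}$, $k\ge k_0$ and $0<\epsilon\le1/4$.*

*(a) If $R\ge10$ and $R\log(k/\epsilon)\le k^{1/20}$, then*
$$k^{cR\log(k/\epsilon)}\le\mathrm{cost}(k,R,\epsilon)\le k^{CR\log(k/\epsilon)} .$$

*(b) If $R\ge6k^{1/3}$, then*
$$k^{k^{1/3}/13}\le\mathrm{cost}^{\rm sep}(k,R,\epsilon)\le k^{CR\log(1/\epsilon)} .$$

We need two estimates, proved in Appendix B. The decay with distance in the first one removes a factor of $\log k$ from the exponent in (b).

**Lemma 4.** *Let $f(u)=u^{-3/2}$ and $R\ge2$.*

*(i) For each integer $L\ge1$, some polynomial $P$ of degree $O(RL)$ satisfies $0\le r^{-3}-P(r^2)\le2^{1-L}r^{-6}$ for $1\le r\le R$.*

*(ii) If $E_n(f,R)\le\delta\le R^{-3}$, then $2n+3\ge\frac R4\log\frac1{3R^3\delta}$.*

*Proof of Theorem 2.* **Upper bounds.** With $r_j=\|\mathbf r_j-\mathbf r_0\|$, Lemma 4(i) gives $\|P\|_R\le1$ and

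$$|F-F_P|\le2^{1-L}\sum_jr_j^{-5}.$$

The sum is always at most $k$. In the separated case, at most $(2r+1)^3$ bodies lie within distance $r$ of the test body. Summing over dyadic shells then bounds the sum by an absolute constant. Thus (1) holds with $L=O(\log(k/\epsilon))$ in (a), and with $L=O(\log(1/\epsilon))$ in (b). Section 3.1 gives both upper bounds.

**Lower bound in (a).** Apply Lemma 4(ii) with radius $R/5$ and $\delta=\epsilon k^{-1/4}$. Since $3(R/5)^3\le k^{3/20}$, the inequality $E_n(f,R/5)\le\delta$ forces

$$2n+3\ge\tfrac R{20}\log(k^{1/10}/\epsilon).$$

So Theorem 1(b) applies at radius $R/5$ with $\ell=\lfloor cR\log(k/\epsilon)\rfloor$, for a small enough constant $c$.

**Lower bound in (b).** We can no longer stack bodies or adjust masses. Instead, we slide a rigid chain of identical bodies past a test body at the origin.

Choose a prime $b\in[k^{1/3}/4,(k/3)^{1/3}]$. For $u\in[1,2]^{b+1}$ and $s\in\{0,\dots,b\}$, consider unit masses at

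$$\big((-1)^ju_j,\ 3(j-s),\ 0\big),\qquad j=0,\dots,b.\tag{4}$$

Their force is $(-1)^su_s^{-2}+e_s(u)$, where $e_s$ collects the terms with $j\ne s$. We have

$$|e_s(u)|\le\frac4{27}\sum_{i\ge1}i^{-3}<\frac14 .$$

The continuous map with coordinates $\big(\frac12-(-1)^se_s(u)\big)^{-1/2}$ therefore sends $[1,2]^{b+1}$ into itself. By Brouwer's theorem it has a fixed point $u$. For this $u$, the force equals $(-1)^s/2$ for every $s$.

Now form a block configuration with $\ell=b$ and $q=2$. For each $j=0,\dots,b$, block $c$ has two bodies with second coordinate $t=3(j-s_c(z))$.

- In the active block, one body is placed as in (4) and the other at $(0,t,-1)$.
- Each other block receives its own pair $(\alpha,\beta)\in\{1,\dots,b\}^2$, and its two bodies are at $(\pm\alpha,t,\beta)$.

This uses $2(b+1)b^2\le k$ sources. Place the rest at distinct integer points of $[-k^{1/3},k^{1/3}]^3$ with third coordinate at most $-2$. Arrange them in pairs mirrored in the first coordinate, with one body at $(0,0,-2)$ if their number is odd.

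Any two bodies differ by at least $1$ in some coordinate. All bodies lie in a box with sides $2k^{1/3}$, $4.2k^{1/3}$ and $2k^{1/3}$, whose diameter is less than $6k^{1/3}$. Mirrored pairs cancel, so $F(X(z))=(-1)^{s_0(z)}/2$. Lemmas 1 and 2 give cost at least $b^b/8\ge k^{k^{1/3}/13}$. ∎

The difficulty disappears if the learner knows which coordinates describe each body. Consider the kernel

$$K(\mathbf x,\mathbf x')=\sum_{i,j\ge1}m_0m_im_0'm_j'\exp\big(-\|(\mathbf r_i-\mathbf r_0)-(\mathbf r_j'-\mathbf r_0')\|\big)\le k^2 ,$$

which is not invariant under rotations of the input space. The Laplace kernel on $\mathbb R^3$ generates the Sobolev space $H^2$. This space contains $(\mathbf r)_1/\|\mathbf r\|^3$ after a smooth cutoff inside the unit ball. Hence Newton's force has norm $O(1)$ for $K$. By (2), applied to $K/k^2$, it is learned from $O((k/\epsilon)^4)$ samples for every $R$. Theorem 2(b) thus separates pairwise models from fully connected ones by a stretched exponential factor.

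## 4 Conclusions

Polynomial approximation determines the distribution-free cost of learning a many-body force with the methods of Definition 1. Analyticity is both necessary and sufficient for the rate found by Agarwala et al. For gravity, no choice of rotation-invariant kernel, depth or activation improves on the ReLU kernel by more than a constant factor in the exponent, even with feature learning.

Our hard distributions make the bodies move in a correlated way. We prove no lower bound for independently placed bodies, as in the experiments of Agarwala et al., and feature learning may help there. We also do not cover coordinatewise optimizers such as Adam, or training on the forces of all bodies at once.

## References

- Abbe, E. and Boix-Adserà, E. On the non-universality of deep learning: quantifying the cost of symmetry. arXiv:2208.03113, 2022.
- Abbe, E. and Sandon, C. Provable limitations of deep learning. arXiv:1812.06369, 2018.
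- Agarwala, A., Das, A., Panigrahy, R. and Zhang, Q. Learning the gravitational force law and other analytic functions. arXiv:2005.07724, 2020.
- Agarwala, A., Das, A., Juba, B., Panigrahy, R., Sharan, V., Wang, X. and Zhang, Q. One network fits all? Modular versus monolithic task formulations in neural networks. ICLR, 2021.
- Bartlett, P. and Mendelson, S. Rademacher and Gaussian complexities: risk bounds and structural results. JMLR, 2002.
- Barzilai, D. A distribution-free separation between learned and fixed features. arXiv:2610.25335, 2026.
- Barzilai, D. and Shamir, O. Limitations of SGD for multi-index models beyond statistical queries. arXiv:2602.05704, 2026.
- Daniely, A. and Vardi, G. From local pseudorandom generators to hardness of learning. COLT, 2021.
- DeVore, R. and Lorentz, G. *Constructive Approximation*. Springer, 1993.
- Diakonikolas, I., Kane, D., Pittas, T. and Zarifis, N. The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. COLT, 2021.
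- Donhauser, K., Wu, M. and Yang, F. How rotational invariance of common kernels prevents generalization in high dimensions. ICML, 2021.
- Ghorbani, B., Mei, S., Misiakiewicz, T. and Montanari, A. Linearized two-layers neural networks in high dimension. Ann. Statist., 2021.
- Goel, S., Gollakota, A., Jin, Z., Karmalkar, S. and Klivans, A. Superpolynomial lower bounds for learning one-layer neural networks using gradient descent. ICML, 2020.
- Ingham, A. Some trigonometrical inequalities with applications to the theory of series. Math. Z., 1936.
- Jacot, A., Gabriel, F. and Hongler, C. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.
- Kamath, P., Montasser, O. and Srebro, N. Approximate is good enough: probabilistic variants of dimensional and margin complexity. COLT, 2020.
- Li, Z., Zhang, Y. and Arora, S. Why are convolutional nets more sample-efficient than fully-connected nets? ICLR, 2021.
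- Logan, B. and Shepp, L. Optimal reconstruction of a function from its projections. Duke Math. J., 1975.
- Lovász, L. and Vempala, S. The geometry of logconcave functions and sampling algorithms. Random Structures & Algorithms, 2007.
- Ng, A. Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. ICML, 2004.
- Pinkus, A. Approximation theory of the MLP model in neural networks. Acta Numerica, 1999.
- Shamir, O. Distribution-specific hardness of learning neural networks. JMLR, 2018.
- Siciak, J. On some extremal functions and their applications in the theory of analytic functions of several complex variables. Trans. AMS, 1962.

## A Proof of Lemma 3

Write $\tau_s=s/\ell$. Let $\mathcal K\subset\mathbb R^{\ell+1}$ be the convex hull of the vectors $\pm(g(a+h\tau_s))_{s=0}^\ell$ with $a^2+h^2\le9$. This set is compact. Fix $\lambda$ with $\|\lambda\|_\infty=1$, and let

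$$\delta=\max_{a^2+h^2\le9}\Big|\sum_s\lambda_sg(a+h\tau_s)\Big|$$

be the support function of $\mathcal K$ at $\lambda$. We will prove

$$E\le18\ell\delta.\tag{5}$$

Since $\|\lambda\|_1\le2\ell$, this gives $\delta\ge\|\lambda\|_1E/(36\ell^2)$. By separation, $\mathcal K$ then contains the cube of half-side $E/(36\ell^2)$, and Carathéodory's theorem gives the lemma. To prove (5), we may assume that $\lambda_{s_*}=1$ for some index $s_*$.

**Step 1: expansion on the disk.** Write $(a,h)=3\mathbf y$, with $\mathbf y$ in the unit disk. Then $a+h\tau_s=\rho_s\,\mathbf y\cdot\mathbf e_s$, where $\rho_s=3\sqrt{1+\tau_s^2}\in[3,3\sqrt2]$ and $\mathbf e_s$ is the unit vector at angle $\vartheta_s=\arctan\tau_s$. These directions are separated:

$$|\sin(\vartheta_s-\vartheta_{s'})|=\frac{|\tau_s-\tau_{s'}|}{\sqrt{(1+\tau_s^2)(1+\tau_{s'}^2)}}\ge\frac{|s-s'|}{2\ell}.\tag{6}$$

For uniform $\mathbf y$, the projection $\mathbf y\cdot\mathbf e_s$ has density $\frac2\pi\sqrt{1-t^2}$. The Chebyshev polynomials $U_n$ of the second kind form an orthonormal basis for this density. With $\alpha=\vartheta_s-\vartheta_{s'}$, the identity of Logan and Shepp (1975) states that

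$$\mathbb E\,U_n(\mathbf y\cdot\mathbf e_s)U_{n'}(\mathbf y\cdot\mathbf e_{s'})=\mathbf 1_{n=n'}\frac{\sin((n+1)\alpha)}{(n+1)\sin\alpha}=\frac{\mathbf 1_{n=n'}}{n+1}\sum_{j=0}^ne^{i(n-2j)\alpha}.$$

Expand $\lambda_sg(\rho_st)=\sum_nc_{s,n}U_n(t)$. Taking the mean square over the disk gives

$$\delta^2\ge\sum_n\frac1{n+1}\sum_{j=0}^n\Big|\sum_sc_{s,n}e^{i(n-2j)\vartheta_s}\Big|^2.\tag{7}$$

**Step 2: high degrees cannot cancel.** Fix $n\ge12\ell$, and put $p=\lfloor n/2\rfloor+1$. Then $p>6\ell$ and $2p-1\le n+1\le2p$. Inserting the Fejér weights $(1-|j-p+1|/p)_+$ can only decrease the sum over $j$ in (7).

The resulting Hermitian form in $(c_{s,n})_s$ has diagonal entries $p$. By (6), its off-diagonal entries have modulus

$$\frac{\sin^2(p\alpha)}{p\sin^2\alpha}\le\frac{4\ell^2}{p(s-s')^2}.$$

In each row these sum to at most $4\pi^2\ell^2/(3p)\le p/2$. The $n$th term of (7) is therefore at least $\frac14\sum_sc_{s,n}^2$. In particular,

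$$\sum_{n\ge12\ell}c_{s_*,n}^2\le4\delta^2 .$$

Let $P(t)=\sum_{n<12\ell}c_{s_*,n}U_n(t/\rho_{s_*})$. For $|t|\le2$ we have $\sqrt{1-t^2/\rho_{s_*}^2}\ge\sqrt5/3$. Hence

$$\int_{-2}^2|g-P|^2\le3\sqrt2\cdot\frac\pi2\cdot\frac3{\sqrt5}\cdot4\delta^2\le36\delta^2.\tag{8}$$

**Step 3: from mean square to uniform error.** For $|t|\le1$, define

$$(\mathcal Tv)(t)=-\sum_{s\ne s_*}\lambda_s\int_0^1v\big(t+h(\tau_s-\tau_{s_*})\big)\,dh .$$

Take $a=t-h\tau_{s_*}$ in the definition of $\delta$, and average over $h\in[0,1]$. This choice is admissible because $a^2+h^2\le5$. It gives $|g-\mathcal Tg|\le\delta$ on $[-1,1]$.

By Cauchy–Schwarz and (8),

$$|\mathcal T(g-P)|\le6\delta\sum_{s\ne s_*}\sqrt{\frac{\ell}{|s-s_*|}}\le12\sqrt2\,\ell\delta\le17\ell\delta .$$

Finally, $\mathcal TP$ is a polynomial of degree less than $12\ell$, and $|g-\mathcal TP|\le18\ell\delta$ on $[-1,1]$. This proves (5). ∎

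## B Proof of Lemma 4

(i) Choose an odd integer $n\in[3R,3R+2]$. With $T_n$ the Chebyshev polynomial of the first kind, consider the Jackson-type kernel $J(t)=(T_n(t)/t)^4$. It is an even polynomial.

Since $|T_n(t)|=|\sin(n\arcsin t)|$, we have $J(t)\le t^{-4}$ on $(0,1]$ and $J(t)\ge(2n/\pi)^4$ on $[0,1/n]$. Thus $\int_0^1J\ge n^3/7$. The odd polynomial

$$A(r)=\int_0^{r/R}J\Big/\int_0^1J$$

has degree $O(R)$. On $[1,R]$ it satisfies $0\le1-A(r)\le\frac73(R/(nr))^3\le1/(8r^3)$. So $v=1-A^2$ lies in $[0,1/(4r^3)]$.

We have the identity

$$r^{-3}=(A/r)^3(1-v)^{-3/2}.$$

The $i$th Taylor coefficient of $(1-v)^{-3/2}$ lies in $[0,2^i]$. Keeping the terms with $i<L$ gives an even polynomial $P(r^2)$ of degree $O(RL)$. The remainder is nonnegative and at most $2r^{-3}(2r^3)^{-L}\le2^{1-L}r^{-6}$.

(ii) Suppose $\deg P\le n$ and $\|P-f\|_R\le\delta$. The polynomial $1-u^3P(u)^2$ has modulus at most $3R^3\delta$ on $[1,R^2]$, and it equals $1$ at $u=0$. Chebyshev's bound on the growth of a polynomial outside an interval gives

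$$1\le3R^3\delta\Big(\frac{R+1}{R-1}\Big)^{2n+3}\le3R^3\delta\,e^{4(2n+3)/R}.$$

Taking logarithms proves the claim. ∎

## C Other losses and training methods

### C.1 Absolute error

The proof of Lemma 1 already bounds the absolute error of gradient methods. For kernels, consider estimators $\hat F(\mathbf x_0)=\sum_{i=1}^n\mu_iy_i$ whose weights depend only on kernel values. These include interpolation, ridge regression and gradient descent on the squared loss from zero. We claim that, under a $(\gamma,N)$-hard distribution, their mean absolute error exceeds $\gamma/2$ whenever $(n+1)^4\le10^{-6}N$.

By invariance, that error is $\gamma\,\mathbb E|Y|$, where $Y=\sum_{i=0}^n\mu_i\chi_S(\mathbf x_i)$, $\mu_0=-1$, and $S$ is uniform. For a nonempty set $I$ of at most four indices, put $\beta_I=\mathbb E_S\prod_{i\in I}\chi_S(\mathbf x_i)$. Orthonormality gives $\mathbb E\beta_I^2=1/N$. So $\sum_I\beta_I^2\le10^{-4}$ with probability at least $0.99$.

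View $Y^2$ and $Y^4$ as multilinear polynomials in the signs $\chi_S(\mathbf x_i)$. By Khintchine's inequality, their coefficient vectors have Euclidean norms at most $\sqrt3\|\mu\|^2$ and $\sqrt{105}\|\mu\|^4$. On the event above, it follows that $\mathbb E_SY^2\ge0.98\|\mu\|^2$ and $\mathbb E_SY^4\le3.11\|\mu\|^4$. Hölder's inequality gives $\mathbb E_S|Y|\ge0.54\|\mu\|\ge0.54$, which proves the claim.

For these estimators, the lower bounds therefore hold in absolute error, with the exponents reduced by a constant factor.

### C.2 Uniform and other log-concave initializations

Non-Gaussian weights break rotation invariance. We restore it approximately by matching higher moments.

**Theorem 3.** *Let $k\ge k_0$, $R\ge2$, $1\le\ell\le\log k$ and $E_{6\ell}(f,R)\ge\epsilon k^{-1/4}$. Allow the $n_1$ rows of $\mathbf W$ to have i.i.d. initial entries from any centered log-concave density. There is a distribution on $\mathcal X_{k,5R}$ under which error $\epsilon$ requires*
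$$\max\{Q,n_1\}\ge k^{\sqrt\ell/40}.$$

If $f$ is not a polynomial on $[1,R^2]$, the hypothesis holds for each fixed $\ell$ and $\epsilon$ once $k$ is large, so the bound is superpolynomial. For Newton's law it is $k^{\Omega(\sqrt{\log k})}$.

*Proof.* Use the construction of Theorem 1(b) with $q=\lceil\sqrt\ell\rceil+1$ and a prime $b\in[k^{1/(10q)},2k^{1/(10q)}]$. For large $k$ we have $b\ge\ell$. The blocks contain $k_1\le k^{0.35+o(1)}$ bodies, and $N=b^\ell\ge k^{\sqrt\ell/30}$.

Let $L=\lceil k^{0.9}\rceil$. For each entry $z_{i,a}$, move $(q+1)L$ of the spare sources to $(0,Rz_{i,a},R)$. This takes at most $k^{0.95+o(1)}$ sources and does not change $F$. It adds a constant and a multiple of $z\cdot z'$ to the Gram matrix, so the proof of Lemma 2 still applies.

Let $\mathbf w$ be one initial row, rescaled to have entries of unit variance. We claim that the laws of the affine functions $z\mapsto\mathbf w\cdot X(\pi_Sz)$, for any two values of $S$, are within total variation distance $\zeta=k^{-(q+1)/20}$.

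The coefficient vector of this function is a sum $Y_S+Z+Z'$ of three independent parts:

- $Y_S$ comes from the moving coordinates of the blocks.
- $Z$ comes from the second and third coordinates of the moved spare sources.
- $Z'$ comes from all other coordinates.

The laws of $Z$ and $Z'$ do not depend on $S$.

*Moments of $Y_S$.* Evaluate the affine function with coefficients $Y_S$ at points $z^1,\dots,z^j$. The joint cumulant of these values is the $j$th cumulant of a weight times

$$\sum_\nu\prod_{i=1}^jX_\nu(\pi_Sz^i),$$

where $\nu$ runs over the moving coordinates of the blocks. For $j\le q$, each term in the expansion involves at most $q$ entries of a word $c+S$. As in Lemma 2, the sum is independent of $S$. Hence so are the moments of $Y_S$ up to order $q$.

Also, $\|Y_S\|_1\le5R\sum_\nu|w_\nu|$. Log-concave laws have exponential tails, so

$$\mathbb E\|Y_S\|_1^{q+1}\le(CRk_1)^{q+1}(q+1)!\,.$$

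*Smoothness of $Z$.* The vector $Z$ is a sum of $q+1$ independent vectors. Each has independent log-concave coordinates with standard deviation at least $R\sqrt L$. A log-concave density of unit variance is unimodal and at most $1$ (Lovász and Vempala, 2007). So each first partial derivative of the density of each summand has $L^1$ norm at most $2/(R\sqrt L)$.

For a measurable set $A$, let $\Phi(y)=\Pr(y+Z+Z'\in A)$. Placing one derivative on each summand bounds all partial derivatives of $\Phi$ of order $q+1$ by $(2/(R\sqrt L))^{q+1}$. Expand $\Phi$ to order $q$ and use the matching moments. This gives

$$|\mathbb E\Phi(Y_S)-\mathbb E\Phi(Y_{S'})|\le(Ck_1/\sqrt L)^{q+1}\le\zeta,$$

which proves the claim.

As in Lemma 1, $\theta_t\mathbf U_S$ is a run on the labels $\gamma\chi_S$, with $\gamma=2\epsilon$, now started from $\mathbf W_0\mathbf U_S$. Its predictions on the support depend on this starting matrix only through its products with the points $X(z)$. Replacing the starting matrix by $\mathbf W_0$ therefore changes the law of the predictions by at most $n_1\zeta$.

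Inequality (3) holds for any initialization common to all the runs. The mean absolute error is thus at least

$$\gamma\big(1-\sqrt{2Q/N}-2n_1\zeta\big).$$

Error $\epsilon$ forces $Q\ge N/32$ or $n_1\ge1/(8\zeta)$. Either inequality gives the theorem. ∎

### C.3 Noiseless SGD

Lower bounds for noisy gradients need not transfer to ordinary SGD (see Barzilai and Shamir, 2026). We cover that case using the local pseudorandom generator assumption of Daniely and Vardi (2021), whose reduction we adapt. In both the assumption and the theorem, algorithms may use finitely many real constants and unit-cost real arithmetic.

**Assumption.** For every integer $A>1$ there are $p$ and a predicate $\Pi:\{0,1\}^p\to\{0,1\}$ with the following property. Draw $v\in\{0,1\}^d$ uniformly, and draw $d^A$ independent uniform tuples $e$ of $p$ distinct indices. Given the tuples, no randomized polynomial-time algorithm distinguishes the bits $\Pi(v_{e_1},\dots,v_{e_p})$ from independent fair bits with advantage above $1/3$ for all large $d$.

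Call a learner *rotation equivariant* if applying one orthogonal map to all training and test inputs leaves the law of its predictions unchanged. Noiseless SGD with a Gaussian fully connected first layer has this property, for any batch size, momentum and weight decay.

**Theorem 4.** *Under the assumption, suppose $f$ is not a polynomial on $[1,R^2]$, where $R\ge2$. Then no rotation-equivariant learner with training and prediction time polynomial in $k$ has error $1$ under every distribution on $\mathcal X_{k,5R}$.*

*Proof.* Suppose such a learner uses at most $k^A$ samples. Choose $\Pi$ for the exponent $A+1$, and put $\ell=2^p-1$. Since $E_{6\ell}(f,R)>0$, Lemma 3 and the construction of Theorem 1(b) give an active block of constant size $J$ with force $4(-1)^{\Pi(s)}$. Here $s\in\{0,\dots,\ell\}$ is read in binary.

Let $\mathcal C\subset\{0,1\}^d$ be a punctured Hadamard code. It has at most $2d$ words, contains zero, and has pairwise independent uniform entries. Put $s_c(e)=\sum_{i=1}^p2^{i-1}c_{e_i}$. Define $X_v(e)$ by driving block $c$ with $s_{c\oplus v}(e)$, and pad to $k=2dJ$ sources. Then

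$$F(X_v(e))=4(-1)^{\Pi(v_{e_1},\dots,v_{e_p})}.$$

The Gram matrix computation of Lemma 2 gives $X_v(e)=\mathbf U_vX_0(e)$ for some orthogonal $\mathbf U_v$.

Given a challenge, train the learner on $k^A$ of the inputs $X_0(e)$, with labels $4(-1)^{\rm bit}$. This does not require knowing $v$, and $k^A<d^{A+1}$ for large $d$. Accept if the prediction on one further tuple has the sign of its label.

For pseudorandom bits, equivariance and Markov's inequality give acceptance probability at least $15/16$. For fair bits, the acceptance probability is at most $1/2$. The advantage exceeds $1/3$, which contradicts the assumption. ∎
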